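\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hf}{\widehat f_n}
\newcommand{\hg}{\widehat g}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\OP}{\mathcal O_{\mathbf P}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Likelihood ratios in multiple isotonic regression]{Likelihood ratio confidence intervals for multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{likelihood ratio, confidence interval, multiple isotonic regression, isoperimetry, shape constraints}

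\begin{abstract}
We study likelihood ratio inference for the value $f_0(x_0)$ of a coordinate-wise nondecreasing regression function of $d\ge2$ covariates. For $d=1$ this is the method of Banerjee and Wellner. Deng, Han and Zhang asked whether it extends to $d\ge 2$, gave reasons to doubt it, and instead used block estimators to build confidence intervals of the `oracle' length $n^{-1/(d+2)}$.

We show that the likelihood ratio method works in every dimension. Suppose that the design is uniform, the errors are Gaussian, and $f_0$ is locally $C^2$ with positive partial derivatives at $x_0$. Then the likelihood ratio statistic satisfies Wilks' theorem as an inequality:
\[
\limsup_{n\to\infty}\Prob\big(2\log\lambda_n(f_0(x_0))>t\big)\le \Prob(\chi_1^2>t),\qquad t>0.
\]
The usual $\chi^2_1$ critical value therefore gives an asymptotically valid confidence interval, with no tuning parameter and no simulation. Its length is at most of the oracle order for $d=2$, and is smaller than the oracle length by a power of $n$ for every $d\ge3$. The proofs need no limit distribution for the least squares estimator. They rest on an isoperimetric inequality for random designs and on the invariance of the model under volume-preserving rescalings of the coordinates.
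\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

A shape constraint lets one estimate a function without choosing a bandwidth. Attaching a confidence interval (CI) to the estimate while keeping this advantage is much harder. For monotone functions the literature has two main strands.
\begin{itemize}
\item (\emph{One covariate: likelihood ratios}) Banerjee and Wellner \cite{BW01} showed that the likelihood ratio statistic for the value of a monotone function has a limit law free of nuisance parameters. The method was extended to monotone response models \cite{Ban07} and monotone densities \cite{GJ15}, and adapted to the mode of a log-concave density \cite{DW19}.
\item (\emph{Several covariates: local averages}) Han and Zhang \cite{HZ20} found the pointwise limits of the block max-min and min-max estimators. Deng, Han and Zhang \cite{DHZ21} made these limits pivotal by normalizing with the size of the selected block, and Wang and Ghosal \cite{WG23} gave a Bayesian counterpart. Kernel averages lead to intervals and bands with uniform coverage \cite{KK20,DMS24}. Least squares inference is available in additive lattice models, where the fit splits into univariate fits \cite{Ren26}.
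\end{itemize}
To our knowledge, no coverage result is available for the likelihood ratio method under multivariate monotonicity. This paper provides one.

Consider observations
\begin{equation}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where $f_0$ lies in the class $\mathcal F_d$ of real coordinate-wise nondecreasing functions on $[0,1]^d$, and the errors have variance $\sigma^2$. Let $S_n(f)\equiv\sum_i(Y_i-f(X_i))^2$, and let the least squares estimator (LSE) $\hf$ be any minimizer of $S_n$ over $\mathcal F_d$. The Gaussian likelihood ratio statistic for the hypothesis $f_0(x_0)=\theta$ is
\begin{equation}\label{def:LR}
2\log\lambda_n(\theta)\equiv\sigma^{-2}\Big(\min_{f\in\mathcal F_d:\,f(x_0)=\theta}S_n(f)-S_n(\hf)\Big).
\end{equation}

Whether \eqref{def:LR} can be used when $d\ge2$ is asked in \cite[Section 1.1]{DHZ21}, where two obstacles are named. The LSE lacks a limit distribution theory, and it can fail to adapt to constant functions at a nearly parametric rate \cite{HWCS19}. The underlying difficulty is that the level sets of $\hf$ range over all upper sets. This class is not Donsker for $d\ge2$, so the white noise limit behind the univariate proofs is unavailable.

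We answer the question affirmatively. At a point near which $f_0$ is $C^2$ with positive partial derivatives, under uniform design and Gaussian errors, we prove the following.
\begin{enumerate}
\item For every $d\ge2$, the statistic \eqref{def:LR} at the true value is asymptotically stochastically dominated by $\chi^2_1$. Thus the critical value $3.84$ gives an asymptotically valid $95\%$ CI in every dimension.
\item The CI has length $\OP(n^{-1/(d+2)})$, the oracle order attained in \cite{DHZ21,WG23}. For $d\ge3$ its length is $\OP(n^{-1/(d+2)-\kappa_d})$ for some $\kappa_d>0$.
\end{enumerate}
So for $d\ge3$ the likelihood ratio interval is of strictly smaller order than the block interval that was introduced to replace it. We do not identify a limit law for \eqref{def:LR}, and the coverage may be conservative.

The idea is to replace weak convergence by symmetry and concentration. The signed root of \eqref{def:LR} is a $1$-Lipschitz function of the standardized errors. It should therefore be at least as concentrated as a standard normal variable around its median, and the task is to locate that median. We do so by trapping the LSE between the fits of two comparison problems that are mirror images of each other. Their regression functions are geometric means. The symmetries of the geometric mean convert an easy bound on the \emph{average} bias into a bound \emph{at one point}.

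Section \ref{sec:main} states the main results and compares them with \cite{DHZ21}. Section \ref{sec:tools} presents the two ingredients that take the place of a limit theory. All proofs are in the Appendix.

\subsection{Notation}

Inequalities between vectors are coordinate-wise, $\one=(1,\ldots,1)$, the $e_k$ are the standard basis vectors, and $|x|$ is the Euclidean norm. A set $U\subset\R^d$ is an \emph{upper set} if $x\in U$ and $x'\ge x$ imply $x'\in U$. Boxes and cubes have sides parallel to the axes. We write $a_\pm=\max(\pm a,0)$, $\Phi$ for the standard normal distribution function, and $\chi^2_{1,1-\delta}$ for the $1-\delta$ quantile of $\chi^2_1$. Constants $c,C$ do not depend on $n$ and may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $\tO(b)$ is a quantity bounded in absolute value by $Cb\log^Cn$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-\mathcal O(n^{-5})$. We use the Bernstein, bounded differences, Efron--Stein and Gaussian Poincar\'e inequalities in their standard forms \cite{BLM13}.

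\section{Confidence interval: The likelihood ratio approach}\label{sec:main}

\subsection{Setting}

We work in the $d$-dimensional version of the setting in which \cite[Section 2.4]{DHZ21} discusses the univariate test. Throughout, $d\ge2$.

\begin{assumption}\label{as:f}
$f_0\in\mathcal F_d$ is $C^2$ in a neighborhood of $x_0\in(0,1)^d$, and $\partial_kf_0(x_0)>0$ for $1\le k\le d$.
\end{assumption}

\begin{assumption}\label{as:X}
The $X_i$ are i.i.d.\ uniform on $[0,1]^d$. The $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the $X_i$.
\end{assumption}

Away from $x_0$, nothing but monotonicity is required of $f_0$.

\subsection{A Wilks inequality}

\begin{theorem}\label{thm:wilks}
Suppose Assumptions \ref{as:f} and \ref{as:X} hold. For every $u>0$ and either choice of sign,
\[
\limsup_{n\to\infty}\Prob\Big(2\log\lambda_n(f_0(x_0))>u^2,\ \pm\big(\hf(x_0)-f_0(x_0)\big)>0\Big)\le1-\Phi(u).
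\]
In particular, $\limsup_n\Prob\big(2\log\lambda_n(f_0(x_0))>t\big)\le\Prob(\chi^2_1>t)$ for all $t>0$.
\end{theorem}

Domination by $\chi^2_1$ does not follow from convexity of the model. Even for nonnegativity constraints, where it was the content of the Burrus conjecture, it is false in general \cite{BPSOK23}.

\subsection{Confidence interval}

Estimating $\sigma^2$ by $S_n(\hf)/n$ and inverting the test gives
\begin{equation}\label{def:CI}
\mathcal I_n(\delta)\equiv\Big\{f(x_0):\ f\in\mathcal F_d,\ S_n(f)\le\big(1+n^{-1}\chi^2_{1,1-\delta}\big)S_n(\hf)\Big\}.
\end{equation}
This is an interval, and each endpoint solves a convex program in $n+1$ variables. Its only inputs are the data and $\delta\in(0,1)$.

\begin{theorem}\label{thm:cover}
Under Assumptions \ref{as:f} and \ref{as:X},
\[
\liminf_{n\to\infty}\Prob\big(f_0(x_0)\in\mathcal I_n(\delta)\big)\ge1-\delta.
\]
\end{theorem}

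Up to a factor depending on $d$ and $\delta$, the oracle length of \cite{DHZ21} is
\[
\omega_n\equiv\Big(\frac{\sigma^2}{n}\prod_{k=1}^d\partial_kf_0(x_0)\Big)^{1/(d+2)}.
\]

\begin{theorem}\label{thm:length}
Suppose Assumptions \ref{as:f} and \ref{as:X} hold.
\begin{enumerate}
\item For every $\epsilon>0$ there is $C$, depending only on $d,\delta,\epsilon$, such that
\[
\liminf_{n\to\infty}\Prob\big(|\mathcal I_n(\delta)|\le C\omega_n\big)\ge1-\epsilon.
\]
\item If $d\ge3$, there is $\kappa_d>0$, depending only on $d$, such that
\[
\Prob\big(|\mathcal I_n(\delta)|\le n^{-\kappa_d}\omega_n\big)\to1.
\]
\item In the other direction,
\[
\Prob\big(f_0(x_0)\in\mathcal I_n(\delta),\ |\mathcal I_n(\delta)|\le n^{-(d-1)/d^2}\log^{-3}n\big)\to0.
\]
\end{enumerate}
\end{theorem}

For $d=2$ the upper and lower bounds are both $n^{-1/4}$, up to logarithms. For $d\ge3$ our $\kappa_d$ is small, and we do not determine the exact order of the length.

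\begin{remark}
The interval is invariant under strictly increasing transformations of the individual covariates. Theorems \ref{thm:wilks}--\ref{thm:length} therefore extend to designs with independent coordinates whose densities are positive on $[0,1]$ and $C^1$ near $x_0$. In $\omega_n$ one then multiplies $n$ by the design density at $x_0$.
\end{remark}

\subsection{Comparison with the approach of \cite{DHZ21}}

The length of the block interval of \cite{DHZ21}, divided by $\omega_n$, converges in distribution to a positive random variable. For $d\ge3$, the ratio of $|\mathcal I_n(\delta)|$ to that length therefore tends to zero in probability at a polynomial rate. The block interval also needs a simulated critical value for each $d$, and the values in \cite{DHZ21} are already flagged as uncertain for $d=2,3$. On the other hand, the block interval has asymptotically exact level. It requires only $C^1$ smoothness and errors of finite variance, and it allows lattice and non-product designs.

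Both coverage statements concern a fixed $f_0$. Theorem \ref{thm:length}(2) is consistent with the local minimax lower bound of \cite{HZ20}, since monotone perturbations of height $\omega_n$ and width $\omega_n$ do not have bounded second derivatives. It does imply that for $d\ge 3$ the coverage of \eqref{def:CI} is not uniform over all of $\mathcal F_d$. Kernel methods can also gain from a second derivative, but they need a bandwidth to do so.

\section{Beyond limit distribution theory: Isoperimetry and symmetry}\label{sec:tools}

\subsection{An isoperimetric inequality for random designs}

For a fixed design, the Gaussian isoperimetric inequality \cite{Bor75} compares a $1$-Lipschitz function of the errors, centered at its median, with $\mathcal N(0,1)$. Conditioning on a random design does not help us, because it destroys the symmetry that locates the median. The next result treats design and errors jointly and loses almost nothing in the constant.

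\begin{proposition}\label{prop:iso}
Let the $X_i$ be i.i.d.\ in $\R^d$ and independent of the i.i.d.\ $\mathcal N(0,1)$ errors $\xi_i$. Fix $\epsilon\in(0,1]$. Let $W$ be a box, $x\in W$, $t_1<t_2$, and let $f$ be a function with $|f-t_j|\le\epsilon$ on $W$ for $j=1,2$. These may depend on $n$. Put $S(g)=\sum_{X_i\in W}(f(X_i)+\xi_i-g(X_i))^2$ and
\[
R\equiv\Big(\min_{g(x)\ge t_2}S(g)-\min_{g(x)\ge t_1}S(g)\Big)^{1/2},
\]
with minima over nondecreasing $g$. Let $\kappa=1+3\sqrt\epsilon$.
\begin{enumerate}
\item $\Var R\le\kappa^2$.
\item If $(t_2-t_1)\log n\to0$ and $\liminf_n\Prob(R=0)\ge1/2$, then for all $u>0$,
\[
\limsup_{n\to\infty}\Prob(R>u)\le1-\Phi(u/\kappa).
\]
\end{enumerate}
\end{proposition}

The reason is that deleting an observation has the same effect on $R$ as moving its error close to zero. The randomness of $X_i$ can thus be charged to the derivative in $\xi_i$. We combine this with Bobkov's tensorization argument \cite{Bob97}. Gradient calculations for likelihood ratios under convex constraints were used in \cite{HSS22} to study global tests.

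\subsection{Approximate symmetry of the LSE}

\begin{proposition}\label{prop:sym}
Under Assumptions \ref{as:f} and \ref{as:X}, there are random variables $Z_n$ with $Z_n=_d-Z_n$ such that
\[
\hf(x_0)-f_0(x_0)=Z_n+\OP(n^{-1/d}\log^5n).
\]
\end{proposition}

Up to logarithms, the error is the spacing of the design. For $d=1$, symmetry of the limit law was used for inference in \cite{MSK23}, through the sample splitting method of \cite{KBW24}. Our proof uses no limit law. It relies on the fact that positive diagonal maps of determinant one preserve both order and volume, a device familiar from the study of longest increasing subsequences \cite{AD95}. The same invariance drives Theorem \ref{thm:length}(2). There it replaces the strict convexity used in quantitative homogenization \cite{AS16}.

\appendix

\section{Preliminary lemmas}

\subsection{Level sets}

Consider responses $y_i$ at the design points in a closed box $W$. Inner products $\ip{\cdot}{\cdot}$ and norms $\|\cdot\|$ are unnormalized sums over these points. A \emph{fit} is a nondecreasing function $\hg$ on $W$ that minimizes $\|y-g\|^2$. Put $\exc(g)\equiv\|y-g\|^2-\|y-\hg\|^2$. For $x\in W$ define
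\[
H_t(U)\equiv\sum_{X_i\in U\cap W}(y_i-t),\qquad D_t(x)\equiv\max_{U\not\ni x}H_t(U)-\max_{U\ni x}H_t(U),
\]
with maxima over upper sets of $\R^d$. The following facts are of classical type, cf.\ \cite{RWD88}.

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item There are weights $J_{ij}\ge0$, nonzero only if $X_i\le X_j$ and $\hg(X_i)=\hg(X_j)$, such that for every function $h$,
\[
\ip{\hg-y}{h}=\sum_{i,j}J_{ij}\big(h(X_j)-h(X_i)\big).
\]
For nondecreasing $g$, we have $\exc(g)=\|g-\hg\|^2+2\ip{\hg-y}{g}$, and both terms are nonnegative. The set $\{\hg\ge t\}$ maximizes $H_t$.
\item The function $t\mapsto\min\{\exc(g):g(x)=t\}$ is convex, with derivative $2D_t(x)$. Hence $D_t(x)$ is nondecreasing in $t$, and
\[
\min_{g(x)\ge t}\exc(g)=2\int_{-\infty}^tD_s(x)_+\,ds,\qquad\min_{g(x)\le t}\exc(g)=2\int_t^\infty D_s(x)_-\,ds.
\]
\item Let primes refer to a second data set. Let $U$ maximize $H_t$ among upper sets not containing $x$, and let $V$ maximize $H'_{t'}$ among those containing $x$. If $H_t(V\setminus U)\ge H'_{t'}(V\setminus U)$, then $D_t(x)\le D'_{t'}(x)$. In particular, $D_t(x)$ is nonincreasing in each $y_i$.
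\end{enumerate}
\end{lemma}

\begin{proof}
(1) The $J_{ij}$ are the Lagrange multipliers of the order constraints. The identity gives $\ip{\hg-y}{\hg}=0$, and hence the formula for $\exc$. It also gives $H_t(U)\le\ip{\hg-t}{1_U}$, with equality for $U=\{\hg\ge t\}$. This set maximizes the right side.

(2) Convexity holds because the problem is jointly convex in $(g,t)$. Work on the finite ordered set formed by $x$ and the design points. For $g\ge a$,
\[
\|y-g\|^2=\|y-a\|^2-2\int_a^\infty H_s(\{g\ge s\})\,ds.
\]
The constraint $g(x)=t$ says that $x\in\{g\ge s\}$ exactly when $s\le t$. Let $U_s$ be a largest maximizer of $H_s$ under this restriction. For $s<s'$, the set $U_s\cup U_{s'}$ is allowed at level $s$, and $U_s\cap U_{s'}$ is allowed at level $s'$. So $H_s(U_{s'}\setminus U_s)\ge H_{s'}(U_{s'}\setminus U_s)\ge0$, which forces $U_{s'}\subset U_s$. Thus the $U_s$ are the level sets of a constrained minimizer, for almost every $s$. Differentiating the resulting formula in $t$ gives $2D_t(x)$.

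(3) Using $U\cup V$ and $U\cap V$ as competitors gives $D_t(x)\le-H_t(V\setminus U)$ and $D'_{t'}(x)\ge-H'_{t'}(V\setminus U)$.
\end{proof}

\subsection{Two uniform bounds}

Outside the proof of Proposition \ref{prop:iso}, we translate and rescale the response and each covariate so that
\[
\sigma=1,\qquad x_0=0,\qquad f_0(0)=0,\qquad\nabla f_0(0)=\one.
\]
The design is then uniform on a box $\Omega$, with $N\equiv n/\mathrm{vol}(\Omega)$ points per unit volume, and $\omega_n$ becomes $N^{-1/(d+2)}$. Put
\[
m\equiv N^{1/d},\qquad L\equiv\log n,\qquad\Delta\equiv m^{-1/2}L^2,\qquad b\equiv L^5/m.
\]
We always take $n$ large. For a box $W\subset\Omega$, \emph{the problem $(W,f)$} has responses $y_i=f(X_i)+\xi_i$ at the points $X_i\in W$. The \emph{reflected data} $(-X_i,-Y_i)$ satisfy the same assumptions and normalization, with regression function $-f_0(-\,\cdot\,)$ on $-\Omega$.

The next lemma is an elementary local version of bounds in \cite{HWCS19}.

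\begin{lemma}\label{lem:disc}
Let $\psi$ be a deterministic function with $|\psi|\le1$. W.h.p., for all $h\ge1/m$, all boxes $B\subset\Omega$ with sides at most $h$, and all nondecreasing $g$ on $B$,
\[
\Big|\sum_{X_i\in B}\xi_i(\psi g)(X_i)\Big|+\Big|\sum_{X_i\in B}(\psi g)(X_i)-N\int_B\psi g\Big|\lesssim(hm)^{d-1}L^2\sup_B|g|.
\]
\end{lemma}

\begin{proof}
Integrating over level sets reduces the claim to $g=1_U$ with $U$ an upper set. Arrange the dyadic cubes of side $s$ in chains parallel to $\one$. If $U\cap B$ meets two cubes of a chain, it contains all cubes between them. So for $s\lesssim h$, at most $C(h/s)^{d-1}$ cubes meet both $U\cap B$ and its complement.

Consequently $U\cap B$ is a disjoint union of dyadic cubes of sides $s\gtrsim1/m$, at most $C(h/s)^{d-1}$ of each side, and of subsets of at most $C(hm)^{d-1}$ cubes of the smallest side. By Bernstein's inequality and a union bound, w.h.p.\ every whole cube contributes at most $C(sm)^{d/2}L$, and $\sum(1+|\xi_i|)\le CL$ on every smallest cube. Since $d\ge2$, each of the $\mathcal O(L)$ scales contributes at most $C(hm)^{d-1}L$.
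\end{proof}

\begin{lemma}\label{lem:crude}
Let $f$ be nondecreasing on $W$. Suppose that $c\le\partial_kf\le1/c$ for all $k$, on a cube in $W$ of side at least $c$. Then w.h.p.\ every fit of $(W,f)$ satisfies $|\hg-f|\le\Delta$ on the concentric cube of half the side.
\end{lemma}

\begin{proof}
By reflection it suffices to bound $\hg-f$ from above. Let $\Delta\le h=o(1)$, and let $x$ lie in the concentric cube of three quarters the side. Suppose that $\hg(x)>t\equiv f(x)+h$. Put
\[
U=\{\hg\ge t\},\qquad x'=x+\frac{ch}{2d}\one,\qquad E=\{p\in U:p\le x'\}.
\]
As $U\setminus E$ is an upper subset of $W$, Lemma \ref{lem:level}(1) gives $H_t(E)\ge0$. We have $f\le t-h/2$ on $E$. Also $E$ contains the cube $[x,x']$, which holds $\gtrsim(hm)^d$ design points by Lemma \ref{lem:disc}. Therefore
\begin{equation}\label{eq:crude}
\sum_{X_i\in E}\xi_i\gtrsim h(hm)^d.
\end{equation}
Lemma \ref{lem:disc} now gives $h^{d+1}m\lesssim L^2$. So $\hg\le f+h_0$ on the three-quarter cube, where we choose $h_0=2^j\Delta$ of order $m^{-1/(d+2)}$.

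Suppose in addition that $\hg\le f+2h$ at the $d$ points $x'-(2h/c)e_k$. These points then lie outside $U$, so $E$ lies in a cube of side $2h/c$. Lemma \ref{lem:disc} and \eqref{eq:crude} give $h^2m\lesssim L^2$, which contradicts $h\ge\Delta$. Thus a bound $\hg\le f+2h$ on a cube improves to $\hg\le f+h$ after the cube is shrunk by $\mathcal O(h)$. Iterate from $h_0$ down to $\Delta$. The total shrinkage is $\mathcal O(h_0)=o(1)$.
\end{proof}

\subsection{The reference problem}

Fix a small $\rho>0$, on which constants may depend. The \emph{reference problem} is $(W^\circ,G)$, where
\[
W^\circ\equiv[0,(4d+2)\rho]^d,\qquad G(x)\equiv d\,(x_1\cdots x_d)^{1/d}.
\]
On the cube $Q\equiv[\rho,2\rho]^d$ we have $1/2\le\partial_kG\le2$. For $z\in Q$ put $\varrho=G(z)/d\in[\rho,2\rho]$. The map
\[
x\mapsto\big(\varrho(x_k-z_k)/z_k\big)_{k=1}^d
\]
preserves order and volume, and sends $z$ to $0$. It carries $W^\circ$ onto a box $W_z$ with
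\[
[-\varrho,2d\varrho]^d\subset W_z\subset[-\varrho,C_d\rho]^d,
\]
and it carries $G-G(z)$ to $f_z(x)\equiv G(x+\varrho\one)-d\varrho$. For small $\rho$ all these boxes lie in the interior of $\Omega$. Hence:
\begin{quote}
\emph{The reference problem seen from $z$, with $G(z)$ subtracted, has the same law as the problem $(W_z,f_z)$ seen from $0$.}
\end{quote}

From now on $D_t(x)$ refers to the observed data, and $D_t\equiv D_t(0)$. We write $D^{z,a}_t$ for the corresponding quantity at the point $a$ in the translated problem $(W_z+a,f_z(\cdot-a))$, and $D^z_t\equiv D^{z,0}_t$. All bounds are uniform in $z$ and $a$.

\begin{lemma}\label{lem:comp}
Let $z\in Q$ and $a=|a|e_k$ with $|a|\le\Delta$. If $\rho$ is small enough, then w.h.p.
\[
D_{t+|a|/2-b}(a)\le D^{z,a}_t\qquad\text{for all }|t|\le\Delta.
\]
\end{lemma}

\begin{proof}
We first compare the regression functions. Let $x^\perp$ be the component of $x$ orthogonal to $\one$. For numbers in $[0,A]$, the arithmetic mean exceeds the geometric mean by at least their variance divided by $2A$ \cite{CF78}. So on $W_z$,
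\[
f_z(x)\le\sum_kx_k-c_d|x^\perp|^2/\rho,\qquad f_0(x)\ge\sum_kx_k-M|x|^2,
\]
with $M$ independent of $\rho$. If $f_z(x)>f_0(x)$, then $|x^\perp|^2\le M\rho|x|^2/c_d$. For small $\rho$, all coordinates of such an $x$ have the same sign and modulus at least $|x|/(2\sqrt d)$. Since $\Delta^2=o(b)$, it follows that
\begin{equation}\label{eq:signal}
f_z(x)\le f_0(x)+b\quad\text{on }W_z,\text{ unless }x\ge10\Delta\one\text{ or }x\le-10\Delta\one.
\end{equation}

Take $\rho$ so small that $1/2\le\partial_jf_0\le2$, and w.h.p.\ $|\hf-f_0|\le\Delta$, on a cube containing all the boxes $W_z+a$. Let $\hg'$ be a fit of the translated problem. By Lemma \ref{lem:crude}, it is within $\Delta$ of $f_z(\cdot-a)$ near $a$. Let $U_0$ and $V_0$ be the upper sets of $\R^d$ generated by $\{\hf\ge4\Delta\}$ and $\{\hg'\ge-\Delta\}$. Then:
\begin{itemize}
\item $U_0$ omits $a$, and contains $a+10\Delta\one$ and the $d$ points $a-\varrho\one+(2d+1)\varrho e_j$;
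\item $V_0$ contains $a$, omits $a-10\Delta\one$, and lies in $a+[-\varrho,\infty)^d$.
\end{itemize}
So every $x\in V_0\setminus U_0$ lies in $W_z+a$, and \eqref{eq:signal} applies to $x-a$. With $s=t+|a|/2-b$, such an $x$ satisfies
\begin{equation}\label{eq:signal2}
f_0(x)-s\ge f_0(x-a)+|a|/2-s\ge f_z(x-a)-t.
\end{equation}

Let $U\not\ni a$ and $V\ni a$ be the maximizers in Lemma \ref{lem:level}(3), for the observed data at level $s$ and the translated problem at level $t$. By Lemma \ref{lem:level}(1),
\[
H_s(U_0\setminus U)\ge H_{4\Delta}(U_0\setminus U)\ge0,\qquad H'_t(V\setminus V_0)\le H'_{-\Delta}(V\setminus V_0)\le0.
\]
We may therefore replace $U$ by $U\cup U_0$ and $V$ by $V\cap V_0$. Then \eqref{eq:signal2} holds on $V\setminus U$, and Lemma \ref{lem:level}(3) applies.
\end{proof}

In the reference problem, we define $\hg(x)$ as the maximum of $-L$ and the fitted values at the design points $X_i\le x$. W.h.p.\ all $|y_i|\le L$, and then $\hg$ is a fit with $|\hg|\le L$.

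\begin{lemma}\label{lem:avg}
Let $\psi$ be a deterministic smooth function supported in $Q$, with $0\le\psi\le1$. In the reference problem, w.h.p.\ $\ip{\hg-y}{G}\lesssim m^{d-1}L^3$ and
\[
|\ip{\hg-G}{\psi}|+N\Big|\int\psi(\hg-G)\Big|\lesssim(1+\|\nabla\psi\|_\infty)m^{d-1}L^3.
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:level}(1) and \ref{lem:disc},
\[
\ip{\hg-y}{G}=\ip{\hg-y}{G-\hg}=\ip{\xi}{\hg-G}-\|\hg-G\|^2\lesssim m^{d-1}L^3.
\]
Both functions $2\|\nabla\psi\|_\infty G\pm\psi$ are nondecreasing. Hence $|\ip{\hg-y}{\psi}|\le2\|\nabla\psi\|_\infty\ip{\hg-y}{G}$. Lemma \ref{lem:disc} bounds $\ip{\xi}{\psi}$ and converts the sum into the integral.
\end{proof}

\section{Proofs in Section \ref{sec:tools}}

\subsection{Proof of Proposition \ref{prop:iso}}

\emph{Step 1: derivatives and deletions.} Let $y$ be the response vector. The two constraints define closed convex sets of fitted vectors, the one for $t_2$ inside the one for $t_1$. Let $\Pi_2$ and $\Pi_1$ be the projections of $y$ onto them. Then $\nabla_yR^2=2(\Pi_1-\Pi_2)$ and $\|\Pi_1-\Pi_2\|^2\le R^2$. So $R$ is $1$-Lipschitz in $y$. By Lemma \ref{lem:level}(2),
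\[
R^2=2\int_{t_1}^{t_2}D_t(x)_+\,dt,
\]
where $D$ is computed from the present data. Each $D_t(x)$ is nonincreasing and $1$-Lipschitz in $y_i$. Thus $|\partial R^2/\partial y_i|\le2\eta$, where $\eta=t_2-t_1$.

Let $R^{(i)}$ be $R$ computed without observation $i$. Setting $y_i=t$ has the same effect on $D_t(x)$ as deleting observation $i$. Hence, if $X_i\in W$,
\[
R|_{y_i=t_2}\le R^{(i)}\le R|_{y_i=t_1}.
\]
So $R=R^{(i)}$ for some value of $\xi_i$ in $[-\epsilon,\epsilon]$. This is trivially true if $X_i\notin W$. Let $F=\varphi(R)$ with $\varphi$ smooth and Lipschitz, and put $F^{(i)}=\varphi(R^{(i)})$ and $F_i=|\partial F/\partial\xi_i|$. Writing $K(s)$ for the smallest interval containing $s$ and $\pm\epsilon$, we obtain
\begin{equation}\label{eq:delete}
|F-F^{(i)}|\le\int_{K(\xi_i)}F_i|_{\xi_i=s}\,ds,\qquad\sum_iF_i^2\le\varphi'(R)^2.
\end{equation}

For $h\ge0$ and $\xi\sim\mathcal N(0,1)$,
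\begin{equation}\label{eq:hardy}
\E\Big(\int_{K(\xi)}h\Big)^2\le\kappa^2\,\E h(\xi)^2.
\end{equation}
Indeed, apply the Gaussian Poincar\'e inequality to the odd extension of $s\mapsto\int_0^sh$ from each half-line. This gives $\E(\int_0^\xi h)^2\le\E h(\xi)^2$. Also $\int_{-\epsilon}^\epsilon h\le3\sqrt\epsilon\,(\E h(\xi)^2)^{1/2}$ by Cauchy--Schwarz.

Taking $F=R$, the Efron--Stein inequality gives $\Var R\le\sum_i\E(R-R^{(i)})^2\le\kappa^2$. This proves (1).

\emph{Step 2: one observation.} Let $I=\Phi'\circ\Phi^{-1}$, so that $I''=-1/I$. Fix $\kappa'>\kappa$. Fix a smooth $\varphi$ with values in a compact subset of $(0,1)$, constant near $0$ and near $\infty$. Then $F_i\le C\eta$ by Step 1.

Let $\E_i$ denote expectation given the first $i$ pairs $(X_j,\xi_j)$. Put $M_i=\E_iF$, $\Gamma_i=\E_iF_i$ and $\zeta_i=M_i-M_{i-1}$. Apply $\E_i$ to \eqref{eq:delete}. Since $\E_iF^{(i)}=\E_{i-1}F^{(i)}$, inequality \eqref{eq:hardy} gives
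\begin{equation}\label{eq:onestep}
\E_{i-1}\zeta_i^2\le\kappa^2\E_{i-1}\Gamma_i^2,\qquad|\zeta_i|\le C\eta(1+|\xi_i|),\qquad\Gamma_i\le C\eta.
\end{equation}
On $\{|\xi_i|\le\log n\}$ both $\zeta_i$ and $\Gamma_i$ are uniformly $o(1)$. The complement has probability $o(n^{-3})$. Taylor expansion of $I$ and of the square root yields
\begin{align*}
&\E_{i-1}\big(I(M_i)^2+\kappa'^2\Gamma_i^2\big)^{1/2}-I(M_{i-1})\\
&\qquad\ge\frac{(1-o(1))\kappa'^2\E_{i-1}\Gamma_i^2-(1+o(1))\E_{i-1}\zeta_i^2}{2I(M_{i-1})}-n^{-2}\ \ge\ -n^{-2},
\end{align*}
where the last step uses \eqref{eq:onestep}.

\emph{Step 3: tensorization.} Let $\Psi_i=\big(I(M_i)^2+\kappa'^2\sum_{j\le i}(\E_iF_j)^2\big)^{1/2}$. Step 2 and Jensen's inequality for the Euclidean norm give $\Psi_{i-1}\le\E_{i-1}\Psi_i+n^{-2}$. Summing over $i$ and using \eqref{eq:delete},
\[
I(\E\varphi(R))\le\E I(\varphi(R))+\kappa'\,\E|\varphi'(R)|+n^{-1}.
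\]
By (1) and the hypothesis on $\Prob(R=0)$, the laws of $R$ are tight. Let $\nu$ be a subsequential limit, and write $p(s)=\nu([0,s])$. Then $p(0)\ge1/2$, and
\[
I\Big(\int\varphi\,d\nu\Big)\le\int I(\varphi)\,d\nu+\kappa\int|\varphi'|\,d\nu.
\]
By continuity this also holds when $\varphi$ takes values in $[0,1]$.

Let $p$ be differentiable at $s>0$. Let $\varphi$ fall from $1$ to $0$ on $[s,s+h]$ with $|\varphi'|\le1+1/h$, and let $h\downarrow0$. This gives $I(p(s))\le\kappa p'(s)$. So the nondecreasing function $\Phi^{-1}\circ p$ has derivative at least $1/\kappa$ almost everywhere on $\{p<1\}$. Hence $p(u)\ge\Phi(u/\kappa)$ for all $u>0$. As $\Phi$ is continuous, (2) follows. \qed

\subsection{Proof of Proposition \ref{prop:sym}}

In the problem $(W_z,f_z)$, let $T_z$ be the largest fitted value at a design point $X_i\le0$, clipped to $[-\Delta,\Delta]$. Set $T_z=-\Delta$ if there is no such point. Then $T_z$ has the law of the clipped error $\hg(z)-G(z)$ of the reference problem. By Lemma \ref{lem:crude}, w.h.p.\ clipping has no effect anywhere on $Q$. Lemma \ref{lem:avg} with a fixed $\psi\not\equiv0$ gives $\int\psi(z)\E T_z\,dz\ge-CL^3/m$. So there is a deterministic $z_n\in Q$ such that $T^-\equiv T_{z_n}$ satisfies $\E T^-\ge-b$.

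If $-\Delta\le t<T^-$, every fit of $(W_{z_n},f_{z_n})$ exceeds $t$ at $0$. By Lemma \ref{lem:level}(2),
\begin{equation}\label{eq:Dneg}
D^{z_n}_t<0\qquad\text{for }-\Delta\le t<T^-.
\end{equation}
For such $t$, Lemma \ref{lem:comp} gives $D_{t-b}<0$, so $\hf(0)>t-b$. Together with Lemma \ref{lem:crude}, this shows that $\hf(0)\ge T^--b$ w.h.p.

Let $-T^+$ be the variable $T^-$ computed from the pairs $(-X_i,-\xi_i)$. The same argument for the reflected data gives $\hf(0)\le T^++b$ w.h.p. Both $T^\pm$ depend only on the sample in a small cube centered at $0$, whose law is invariant under this reflection. Thus $(T^-,T^+)=_d(-T^+,-T^-)$, and $Z_n\equiv(T^-+T^+)/2$ is symmetric.

The bounded variable $T^+-T^-+2b$ is nonnegative w.h.p.\ and has mean at most $4b$. It is therefore $\OP(b)$. We conclude that
\begin{equation}\label{eq:sym}
\hf(0)=Z_n+\OP(b),\qquad T^-=Z_n+\OP(b).
\end{equation}
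\qed

\section{Proofs in Section \ref{sec:main}}

\subsection{Proof of Theorems \ref{thm:wilks} and \ref{thm:cover}}

Proposition \ref{prop:sym} locates the median only up to a small offset. The next lemma will show that the likelihood ratio does not notice this offset. Its proof uses the Poincar\'e recurrence argument.

\begin{lemma}\label{lem:recur}
Let $z\in Q$, $b\le h\le m^{-1/2}$ and $A\ge0$ be deterministic. Outside an event of probability $o(1)$,
\[
D^z_{-h}\le A\quad\text{implies}\quad D_h\le dA+CL^{d+1}(hm)^{d-1}.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil L\rceil$. Fix $k$, and let $E_j=\{D^{z,6jhe_k}_{-h}\le A\}$ for $0\le j\le2q$. All the translated boxes lie in $\Omega$, so this sequence of events is stationary. The events $E_i\setminus\bigcup_{j=1}^qE_{i+j}$, for $0\le i\le q$, are disjoint and equally likely. Each thus has probability at most $1/q$.

So, outside an event of probability $o(1)$, the inequality $D^z_{-h}\le A$ implies that for every $k$ some $E_j$ with $1\le j\le q$ occurs. Put $a_k=6jhe_k$. Since $-h+3jh-b\ge h$, Lemma \ref{lem:comp} gives $D_h(a_k)\le A$. Hence some upper set containing $a_k$ has $H_h$-value at least $\max H_h-A$.

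For upper sets, $H_h(U\cup V)\ge H_h(U)+H_h(V)-\max H_h$. So there is an upper set $U$ containing all of $a_1,\ldots,a_d$, with $H_h(U)\ge\max H_h-dA$. The set $E=[0,\infty)^d\setminus U$ lies in $[0,6qh]^d$, and $f_0\ge0$ on it. By Lemma \ref{lem:disc} and $h^2m\le1$,
\[
-H_h(E)\lesssim(qhm)^{d-1}L^2+h(qhm)^d\lesssim L^{d+1}(hm)^{d-1}.
\]
Finally, $U\cup E$ is an upper set containing $0$, so $D_h\le\max H_h-H_h(U\cup E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
Let $\Lambda^+(t)\equiv2\int_{-\infty}^t(D_s)_+\,ds$. On $\{\hf(0)<0\}$ we have $2\log\lambda_n(0)=\Lambda^+(0)$. By reflection it suffices to bound this quantity. With $z_n$ from the proof of Proposition \ref{prop:sym}, put
\[
\beta=bL,\qquad h=bL^2,\qquad R^2=2\int_{-\Delta}^{-\beta}(D^{z_n}_t)_+\,dt.
\]
By \eqref{eq:Dneg} and \eqref{eq:sym}, $\Prob(R=0)\ge\Prob(T^->-\beta)\ge1/2-o(1)$. Proposition \ref{prop:iso} applies to $(W_{z_n},f_{z_n})$ with $\epsilon=C_d\rho$, and gives
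\begin{equation}\label{eq:Rtail}
\limsup_n\Prob(R>u)\le1-\Phi\big(u/(1+3\sqrt{C_d\rho})\big).
\end{equation}

W.h.p.\ $\hf(0)\ge-\Delta$, so $D_s\le0$ for $s\le-\Delta$. Lemma \ref{lem:comp} then gives
\[
\Lambda^+(0)\le R^2+2\int_{-\beta-b}^0(D_s)_+\,ds\le R^2+4\beta(D_h)_+.
\]
On $\{R\le u\}$, monotonicity in $t$ gives $2(h-\beta)D^{z_n}_{-h}\le u^2$, so $D^{z_n}_{-h}\le u^2/h$. By Lemma \ref{lem:recur}, on this event and with an exception of probability $o(1)$,
\[
\beta(D_h)_+\le du^2/L+\tO(1/m)\to0.
\]
Thus for every $u'>u$, the right side of \eqref{eq:Rtail} bounds $\limsup_n\Prob(\Lambda^+(0)>u'^2)$. Let $\rho\downarrow0$ and $u\uparrow u'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We have $\|\xi\|^2-2\ip{\xi}{\hf-f_0}\le S_n(\hf)\le\|\xi\|^2$. The fitted values are bounded by $L$ w.h.p., so Lemma \ref{lem:disc} shows that the inner product is $\tO(m^{d-1})=o(n)$. Hence $S_n(\hf)/n\to1$ in probability, and the claim follows from Theorem \ref{thm:wilks}.
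\end{proof}

\subsection{Proof of Theorem \ref{thm:length}(1) and (3)}

\begin{proof}[Proof of (3)]
Let $h=m^{-(d-1)/d}L^{-2}$, so that $b=o(h)$. We ignore events of probability $o(1)$. If $\hf(0)\ge-h/2$, then $D^{z_n}_{-h}\le0$ by \eqref{eq:Dneg} and \eqref{eq:sym}. Lemma \ref{lem:recur} with $A=0$ gives
\[
\Lambda^+(h)\le3h(D_h)_+\lesssim L^{1-d}\to0.
\]
So $\sup\mathcal I_n(\delta)\ge h$. If instead $\hf(0)<-h/2$, the reflected argument gives $\inf\mathcal I_n(\delta)\le-h$. In both cases, an interval that contains $0$ has length at least $h$.
\end{proof}

The proofs of (1) and (2) start in the same way. By reflection we need only treat the lower endpoint. Let $b\le\eta\le\Delta/3$, and suppose that along a subsequence
\begin{equation}\label{eq:long}
\Prob\big(\inf\mathcal I_n(\delta)<-3\eta\big)\ge\epsilon.
\end{equation}
We write $C_*$ for constants depending only on $d,\delta,\epsilon$.

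For $z\in Q$ let $R_z^2=2\int_{-2\eta}^\Delta(D^z_t)_-\,dt$. Lemma \ref{lem:comp} gives $(D^z_t)_-\le(D_{t-b})_-$. So by Lemma \ref{lem:level}(2) and \eqref{eq:long}, $R_z^2\le2\chi^2_{1,1-\delta}$ with probability at least $\epsilon/2$. The reflected form of Proposition \ref{prop:iso}(1) gives $\Var R_z\le16$. By Chebyshev's inequality, $\E R_z^2\le C_*$ for \emph{every} $z\in Q$.

We now pass to the reference problem, and stay there for the rest of the paper. Let $g_z$ minimize $\exc$ subject to $g(z)\le G(z)-2\eta$. The variable
\[
\exc(g_z)-\min_{g(z)\le G(z)+\Delta}\exc(g)
\]
has the law of $R_z^2$. By Lemma \ref{lem:crude}, w.h.p.\ its second term vanishes for all $z\in Q$.

Let $Q_r$ be the cube of side $2r$ concentric with $Q$, where $\eta\le r\le\rho/20$. Cover $Q_r$ by at most $C_d(r/\eta)^d$ cells of a grid of side $\eta'=\eta/(2d)$. Index each cell by its upper corner $z$. Since $\partial_kG\le2$ on $Q$, and by Markov's inequality, with probability at least $1/2$,
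\begin{equation}\label{eq:cheap}
g_z\le G-\eta\ \text{ on cell }z,\qquad\sum_z\exc(g_z)\le C_*(r/\eta)^d.
\end{equation}
Apply Lemma \ref{lem:avg} to a function $\psi$ that equals $1$ on $Q_{r/2}$, vanishes outside $Q_r$, and has $|\nabla\psi|\le C_d/r$. If $\eta mr^{d+1}/L^3\to\infty$, this shows that w.h.p.
\begin{equation}\label{eq:mass}
\frac1N\sum_{X_i\in Q_r}(\hg-G+\eta)_+(X_i)\ge\frac{\eta r^d}2,\qquad\int_{Q_r}(\hg-G+\eta)_+\ge\frac{\eta r^d}2.
\end{equation}

\begin{proof}[Proof of (1)]
Take $r=\rho/20$ and $\eta=AN^{-1/(d+2)}$ with $A$ fixed. Since $\|\hg-g_z\|^2\le\exc(g_z)$, \eqref{eq:cheap} gives
\[
\sum_{X_i\in Q_r}(\hg-G+\eta)_+^2(X_i)\le C_*(r/\eta)^d.
\]
By \eqref{eq:mass} and Cauchy--Schwarz, the left side is at least $c_dN\eta^2r^d$. Hence $A^{d+2}=N\eta^{d+2}\le C_*$. So \eqref{eq:long} fails once $A$ exceeds a constant depending only on $d,\delta,\epsilon$.
\end{proof}

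\subsection{Proof of Theorem \ref{thm:length}(2)}

The preceding proof used only the change of the fit on a single cell. We now show that for $d\ge3$, every nearly optimal function is nearly constant in one direction, over distances much larger than $\eta$. Lowering the fit on one cell then lowers it on many others.

\begin{lemma}\label{lem:flat}
Let $d\ge3$, let $r=m^{-\gamma}$ with $\gamma=\gamma_d>0$ small enough, and let $rN^{-1/(d+2)}\le\eta\le N^{-1/(d+2)}$. Call a nondecreasing function $g$ on $W^\circ$ \emph{admissible} if $|g-\hg|\le2\Delta$ and $\exc(g)\le\eta^{-d}$. With probability tending to one, there is a vector $v$, with $\|v\|_\infty=v_k=1$ for some $k$, such that every admissible $g$ satisfies
\[
\int_{Q_r}|g(x+hv)-g(x)|\,dx=\tO\big((h\sqrt r+r\eta)r^d\big),\qquad0\le h\le r.
\]
\end{lemma}

\begin{proof}
Put $\ell=r\eta$, $w=\ell m$ and $\mathcal E=r^dm^{d-1}$. Consider the quantities
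\begin{equation}\label{eq:small}
\Delta,\quad\eta,\quad1/w,\quad\Delta w,\quad\Delta mw^{-d/2},\quad\eta^{-d}m^{1-d},\quad\sqrt n\,m^{1-d}.
\end{equation}
Because $d\ge3$, each would be bounded by a negative power of $m$ if $r$ were $1$. Fix $\gamma$ so small that all of them are $\mathcal O(r^{4d})$. Every estimate below holds with probability tending to one, simultaneously for all admissible $g$. Such a $g$ is within $3\Delta$ of $G$ on $Q$, so its oscillation on $Q_{5r}$ is $\mathcal O(r)$.

Spread the vector $J_{ij}(X_j-X_i)$ uniformly over the segment from $X_i$ to $X_j$, and sum over $i,j$. This defines a vector measure $J$ with nonnegative components. Let $|J|$ be its total variation. Since $\partial_kG\ge1/2$ on $Q$, Lemma \ref{lem:avg} gives
\[
|J|(Q)\le2\ip{\hg-y}{G}=\tO(m^{d-1}).
\]
Let $\chi$ be smooth with $0\le\chi\le1$, and let $g$ be nondecreasing. The product rule along each segment gives
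\begin{equation}\label{eq:flow}
0\le\ip{\hg-y}{\chi g}-\int g\,\nabla\chi\cdot dJ\le\ip{\hg-y}{g}.
\end{equation}

\emph{Step 1: a lower bound for the correlation of $g$ with the noise.} Let $\chi$ also be deterministic and supported in $Q_{5r}$, with $|\nabla\chi|\lesssim1/r$. By \eqref{eq:flow} and Lemma \ref{lem:level}(1),
\[
\ip{y-\hg}{\chi(g-G)}\ge\int\chi\nabla G\cdot dJ-\int(g-G)\nabla\chi\cdot dJ-\tfrac12\exc(g).
\]
For admissible $g$, the middle term is $\tO(\Delta m^{d-1}/r)$. Moreover,
\[
\ip{\hg-G}{\chi(g-G)}\ge-\Delta\sqrt n\,\|g-\hg\|\ge-\Delta\sqrt n\,\eta^{-d/2},\qquad\ip{\xi}{\chi G}=\tO(\sqrt n).
\]
Adding these three estimates and using \eqref{eq:small}, we get
\begin{equation}\label{eq:lower}
\ip{\xi}{\chi g}\ge\int\chi\nabla G\cdot dJ-\tO(r\mathcal E).
\end{equation}

Take $g=\hg$ and $\chi=1$ on $Q_{4r}$. Lemma \ref{lem:disc}, applied to $\hg$ minus a constant, bounds the left side by $\tO(\mathcal E)$. Hence $|J|(Q_{4r})=\tO(\mathcal E)$.

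Conversely, $|J|(Q_{2r})\gtrsim\mathcal E$. To see this, count the cubes of a grid of side $1/m$ in $Q_{2r}$ that contain exactly one design point, at distance at least $1/(4m)$ from their boundary and with $\xi_i>2$. The count has mean $\gtrsim Nr^d$, and variance $\lesssim n$ by Efron--Stein. So it is $\gtrsim Nr^d$. At such a point $|y_i-\hg(X_i)|\ge1$, so the segments that end there have total weight at least $1$. Each such cube therefore has $|J|$-mass at least $1/(4m)$.

Fix a smooth $0\le\psi\le1$ that equals $1$ on $Q_{2r}$, is supported in $Q_{3r}$, and has $|\nabla\psi|\lesssim1/r$. Define the nonnegative vector $P\equiv\int\psi\,dJ\big/\int\psi$. We have shown that
\begin{equation}\label{eq:P}
m^{d-1}\lesssim|P|=\tO(m^{d-1}).
\end{equation}

\emph{Step 2: an upper bound on one small cube.} Let $\tau=\sqrt r$. Let $\mathcal A$ consist of the identity matrix and the diagonal matrices with one entry $e^\tau$, one entry $e^{-\tau}$, and the other diagonal entries $1$. Fix a smooth $0\le\phi\le1$ supported in $[-\ell,\ell]^d$, with $\int\phi=\ell^d$ and $|\nabla\phi|\lesssim1/\ell$. For an upper set $U$ put $\mathbf n(U)=-\int_U\nabla\phi$.

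Cover $[-\ell,\ell]^d$ by a grid of side $r\ell$. Put two upper sets in the same class if they contain the same grid cubes and miss the same grid cubes. There are at most $\exp(Cr^{-d})$ classes. By the chain argument of Lemma \ref{lem:disc}, the members of a class $\mathcal C$ agree on $[-\ell,\ell]^d$ outside a set $T_{\mathcal C}$ of volume $\mathcal O(r\ell^d)$. For $x\in Q_{3r}$ and $A\in\mathcal A$, let
\[
Z(\mathcal C,x,A)\equiv\sup_{U\in\mathcal C}\sum_i\xi_i\,(\phi1_U)\big(A(X_i-x)\big).
\]
In this definition we replace $\xi_i$ by $\xi_i1_{|\xi_i|\le L}$, which w.h.p.\ changes nothing. The key point is that \emph{the law of $Z(\mathcal C,x,A)$ depends on neither $x$ nor $A$}.

Given the number of design points in the support of $\phi(A(\cdot-x))$, the bounded differences inequality applies to $Z$ with constants $2L$. The conditional mean is $L$-Lipschitz in that number, which is binomial with mean $\mathcal O(w^d)$. So there are constants $s(\mathcal C)$ such that, for each $x$, with probability at least $1-\exp(-r^{-d})$,
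\begin{equation}\label{eq:conc}
\max_{\mathcal C,A}|Z(\mathcal C,x,A)-s(\mathcal C)|\lesssim L(w/r)^{d/2}=\tO(rw^{d-1}).
\end{equation}
By Fubini's theorem, w.h.p.\ the set of $x$ violating \eqref{eq:conc} has volume at most $n^{-10}$. Its contribution to the integrals over $x$ below is negligible, since the integrands are $\mathcal O(n^3)$.

Write $\xi=(y-\hg)+(\hg-G)$ in the definition of $Z$. Apply the left inequality of \eqref{eq:flow} to the first part, and Lemma \ref{lem:crude} to the second. For any $U\in\mathcal C$ this gives
\[
Z(\mathcal C,x,A)\le-\int_{x+A^{-1}U}A\nabla\phi\big(A(p-x)\big)\cdot J(dp)+\frac C\ell|J|(x+A^{-1}T_{\mathcal C})+C\Delta w^d.
\]
Average over $x$ with density $\psi/\int\psi$, and substitute $x=p-A^{-1}p'$. Since $\det A=1$, the first term becomes
\[
-\frac1{\int\psi}\int_UA\nabla\phi(p')\cdot\Big(\int\psi(p-A^{-1}p')\,J(dp)\Big)dp'=\mathbf n(U)\cdot AP+\tO(\eta w^{d-1}).
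\]
The second term becomes $\tO(rw^{d-1})$, and the third is of smaller order. By \eqref{eq:conc}, $s(\mathcal C)\le\mathbf n(U)\cdot AP+\tO(rw^{d-1})$ for every $A\in\mathcal A$. Now use \eqref{eq:conc} again, with the identity matrix. For all upper sets $U$ and all $x$ outside the negligible set,
\begin{equation}\label{eq:cell}
\ip{\xi}{(\phi1_U)(\cdot-x)}\le\min_{A\in\mathcal A}\mathbf n(U)\cdot AP+\tO(rw^{d-1}).
\end{equation}

\emph{Step 3: an upper bound for the correlation of $g$ with the noise.} Put
\[
\bar g(x)=\ell^{-d}\int g(p)\phi(p-x)\,dp,\qquad\bar\psi(p)=\ell^{-d}\int\psi(x)\phi(p-x)\,dx.
\]
Let $o_g(x)=g(x+\ell\one)-g(x-\ell\one)$. Telescoping along lines parallel to $\one$ gives $\int_{Q_{3r}}o_g\lesssim\ell r^d$. Apply \eqref{eq:cell} to $U=\{g\ge t\}-x$, and integrate over $t$ from $g(x-\ell\one)$ to $g(x+\ell\one)$. This gives
\[
\ip{\xi}{\phi(\cdot-x)\big(g-g(x-\ell\one)\big)}\le\ell^d\min_A\nabla\bar g(x)\cdot AP+\tO(rw^{d-1})\,o_g(x).
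\]
Integrate this against $\ell^{-d}\psi(x)\,dx$. The last term contributes $\tO(r\mathcal E)$.

On the left side we have $|g(x-\ell\one)-G(x)|\lesssim\Delta$ and $\E|\ip{\xi}{\phi(\cdot-x)}|\lesssim w^{d/2}$. So replacing $g(x-\ell\one)$ by $G(x)$ costs $\tO(\Delta mw^{-d/2}\mathcal E)$. The term with $G(x)$ is the inner product of $\xi$ with a bounded deterministic function, and is $\tO(\sqrt n)$. By \eqref{eq:small},
\begin{equation}\label{eq:upper}
\ip{\xi}{\bar\psi g}\le\int\psi\,\min_A\nabla\bar g\cdot AP+\tO(r\mathcal E).
\end{equation}

\emph{Step 4: comparison of the two bounds.} The gradient $\nabla G$ varies by $\mathcal O(r)$ on $Q_{4r}$. Also $|\bar\psi-\psi|\lesssim\eta$ and $|\bar g-G|\lesssim\Delta$ there. Using an integration by parts in the second equality, we find
\[
\int\bar\psi\,\nabla G\cdot dJ=\int\psi\,\nabla G\cdot P+\tO(r\mathcal E)=\int\psi\,\nabla\bar g\cdot P+\tO(r\mathcal E).
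\]
In particular $\int\psi\,\nabla\bar g\cdot P=\tO(\mathcal E)$. Combining \eqref{eq:upper} with \eqref{eq:lower} for $\chi=\bar\psi$ gives
\[
\int\psi\,\max_{A\in\mathcal A}\nabla\bar g\cdot(P-AP)\le\tO(r\mathcal E).
\]
Label the coordinates so that $P_1$ is the largest. The two matrices that act on the first two coordinates show that the maximum is at least
\[
\sinh\tau\,|P_1\partial_1\bar g-P_2\partial_2\bar g|-(\cosh\tau-1)\,\nabla\bar g\cdot P.
\]
Let $v=e_1-(P_2/P_1)e_2$. Since $\tau=\sqrt r$, \eqref{eq:P} yields $\int_{Q_{2r}}|v\cdot\nabla\bar g|=\tO(\sqrt r\,r^d)$. Finally, $\int_{Q_{2r}}|g-\bar g|\le\int_{Q_{2r}}o_g\lesssim\ell r^d$. The lemma follows from these two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}(2)]
Take $r$ as in Lemma \ref{lem:flat}, and put
\[
K=\lfloor r^{-1/5}\rfloor,\qquad\eta=(r^{1/6}/N)^{1/(d+2)}.
\]
Suppose that \eqref{eq:long} holds for some $\epsilon>0$. By \eqref{eq:small}, the condition for \eqref{eq:mass} is met. We work on an outcome for which \eqref{eq:cheap}, \eqref{eq:mass} and the conclusions of Lemmas \ref{lem:disc}, \ref{lem:crude} and \ref{lem:flat} all hold. Say $v_1=1$.

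Sort the cells into $K$ groups by their first grid index modulo $K$. Let $B_a$ be the part of $Q_r$ covered by group $a$, and define
\[
g_a'=\min\Big(\hg,\min_{z\text{ in group }a}g_z\Big),\qquad g_a=\max(g_a',\hg-2\Delta).
\]
For any $g,g'$ we have $\exc(\min(g,g'))+\exc(\max(g,g'))=\exc(g)+\exc(g')$. So $\exc(g'_a)$ is at most the sum of $\exc(g_z)$ over group $a$. By convexity of the square,
\[
\exc(g_a)+\exc\big(\min(g'_a+2\Delta,\hg)\big)\le\exc(g'_a)+\exc(\hg),
\]
and hence $\exc(g_a)\le\exc(g'_a)$. Put $u_a=\hg-g_a\ge0$. By \eqref{eq:cheap},
\begin{equation}\label{eq:budget}
\sum_a\|u_a\|^2\le\sum_a\exc(g_a)\lesssim(r/\eta)^d,\qquad u_a\ge(\hg-G+\eta)_+\ \text{ on }B_a.
\end{equation}
In particular, $\hg$ and all the $g_a$ are admissible.

For each $a$, the sets $B_a+j\eta'v$ with $0\le j<K$ are disjoint subsets of $Q_{2r}$. Apply Lemma \ref{lem:flat} to $\hg$ and $g_a$, and use \eqref{eq:mass}:
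\begin{align*}
\sum_a\int_{Q_{2r}}u_a&\ge\sum_a\sum_{j<K}\int_{B_a}u_a(x+j\eta'v)\,dx\\
&\ge K\int_{Q_r}(\hg-G+\eta)_+-\tO\big(K^2(K\eta\sqrt r+r\eta)r^d\big)\ \ge\ \frac{K\eta r^d}3.
\end{align*}
The last step uses $K^2\sqrt r\le r^{1/10}$. By Lemma \ref{lem:disc} and \eqref{eq:small},
\[
\sum_a\sum_{X_i\in Q_{2r}}u_a(X_i)\ge KN\eta r^d/3-\tO(Km^{d-1})\gtrsim KN\eta r^d.
\]
This double sum has $\mathcal O(KNr^d)$ terms. Cauchy--Schwarz gives $\sum_a\|u_a\|^2\gtrsim KN\eta^2r^d$. Comparing with \eqref{eq:budget}, we get $KN\eta^{d+2}\lesssim1$. But $KN\eta^{d+2}=Kr^{1/6}\to\infty$.

So \eqref{eq:long} fails for every $\epsilon>0$. The same holds for the upper endpoint, and $\Prob(|\mathcal I_n(\delta)|\le6\eta)\to1$. The claim follows with $\kappa_d=\gamma/(7d(d+2))$.
\end{proof}

\end{document}
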